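# The Number of Suitably Chosen Views Needed for Exact Total Variation Tomography of Images With Smooth Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many noiseless parallel-beam views are needed for total variation minimization to return a piecewise constant image exactly. Our images are functions on the unit disc whose edges are disjoint smooth closed curves of feature size at least $\Delta$. We prove that $O(1/\Delta+K)$ views suffice, where $K$ is the largest number of edge points on a line of a fixed generic direction. The views form three narrow bunches, whose orientation and spacing are chosen according to the edges. When the edges are convex curves, for instance ellipses, the count is $O(1/\Delta)$. We also construct an image with convex edges of feature size at least $\Delta$ that is not recovered from any $c/\Delta$ views, however they are chosen. For convex edges, the worst-case number of suitably chosen views therefore has exact order $1/\Delta$.

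**Index Terms**

Few-view tomography, total variation, exact recovery, ridge function, dual certificate.

## I. INTRODUCTION

The *few-view reconstruction problem* asks for an image, given its integrals along all lines in finitely many directions. Its solution is never unique [14]. Nevertheless, when Butnariu, Davidi, Herman and Kazantsev [2] perturbed a projection method so as to reduce total variation, they obtained a close copy of a head phantom from 82 views. They attributed this success to the choice of total variation as the objective. Their convergence theorem does not address whether that objective singles out the true image, or how many views it needs to do so. We study these questions without discretizing the image, so that the answer cannot depend on a pixel size.

An *image* is a function $u\in L^1(\mathbb R^2)$ that vanishes outside the closed unit disc and whose gradient $Du$ is a finite measure. The mass of this measure is the *total variation* $TV(u)$. A *view* is a nonzero linear form $\ell$ on $\mathbb R^2$, and the *projection* $R_\ell u$ records the integrals of $u$ along the lines on which $\ell$ is constant. Proportional forms give the same view. A finite set $\Theta$ of views *recovers* $u_0$ if $u_0$ is the only solution, among images, of

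$$\text{minimize } TV(u)\quad\text{subject to } R_\ell u=R_\ell u_0,\ \forall \ell\in\Theta. \tag{I.1}$$

An *edge set* $\Gamma$ is a union of disjoint $C^\infty$ simple closed curves $\Gamma_1,\dots,\Gamma_m$ in the open unit disc. The curves may be nested. If $E_a$ is the region enclosed by $\Gamma_a$, then a *phantom* with edge set $\Gamma$ is an image

$$u_0=\sum_{a=1}^m c_a1_{E_a},\qquad c_a\in\mathbb R. \tag{I.2}$$

We say that $\Gamma$ has *feature size at least* $\Delta\in(0,1]$ if every point at distance less than $\Delta$ from $\Gamma$ has a unique nearest point on $\Gamma$, and the arclength derivative of the curvature is bounded in absolute value by $\Delta^{-2}$.

At a point of nonzero curvature, $\Gamma$ has an osculating conic, which agrees with it through the fourth derivative. We call the point *ordinary* in either of two cases:

1. $\Gamma$ coincides with this conic near the point, and the conic is not a parabola with its vertex there;
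2. the fifth derivatives of $\Gamma$ and of the conic, written as graphs, differ at the point.

Cartesian coordinates $(x,y)$ centered in the disc are *admissible* if all points of $\Gamma$ with vertical tangent are ordinary. Such points are then finite in number, and so the number of points of $\Gamma$ on a vertical line is bounded.

For every $\Gamma$, an open dense set of rotations gives admissible coordinates. Indeed, an arc of nonzero curvature without points of the second kind satisfies the fifth-order differential equation of conics, and hence lies on a conic. The ordinary points are thus open and dense among the points of nonzero curvature. By the theorems of Sard and Baire, the tangent directions at the other points of $\Gamma$ form a compact nowhere dense set. If all the curves are ellipses, every rotation is admissible.

Our results are as follows.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be an edge set of feature size at least $\Delta$, let $(x,y)$ be admissible coordinates, and let $K$ be the largest number of points of $\Gamma$ on a vertical line. Fix an integer $n\ge\max\{C_0/\Delta,\,2K\}$. Then, for almost every sufficiently small $\varepsilon>0$, there is a $\delta_0>0$ such that, for $0<\delta<\delta_0$, the views*

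$$x+j\varepsilon y\ \ (0\le j\le 4K),\qquad x+j\delta y,\quad y+j\delta x\ \ (0\le j<n) \tag{I.3}$$

*recover every phantom with edge set $\Gamma$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\Delta$, some phantom with convex edges of feature size at least $\Delta$ is not a solution of* (I.1) *for any set of at most $c/\Delta$ views.*

Distinct curves of $\Gamma$ are at least $2\Delta$ apart, so a line meets at most $1+1/\Delta$ of them. If they are convex and the coordinates are admissible, then $K\le4/\Delta$. The two theorems therefore match.

**Corollary.** *Let $N(\Delta)$ be the least integer such that each phantom with convex edges of feature size at least $\Delta$ is recovered by some set of $N(\Delta)$ views, which may depend on the phantom. Then $c/\Delta\le N(\Delta)\le C/\Delta$ for all small $\Delta$, with absolute constants $c,C>0$.*

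Only the number of views is bounded uniformly. The required smallness of $\varepsilon$ and $\delta$ depends on $\Gamma$, and we do not estimate it. We make no claim of exact recovery from views spread evenly over all directions.

Exact recovery of a phantom from few views was observed numerically in [4], where the theorems concern random Fourier samples. For the Radon transform, [1] proves recovery of images with $s$ nonzero wavelet coefficients from a number of random views proportional to $s$, up to logarithms. For a phantom, $s$ grows with the resolution. The results of [5] on total variation assume that a nondegenerate dual certificate exists, and that paper describes the identifiability question as largely open. The published result closest in form to Theorem 1 is in [8]: anisotropic total variation recovers images with axis-parallel edges, under a sign condition on the jumps, from Fourier data up to a frequency of order $1/\Delta$. Theorem 1 treats curved edges, isotropic total variation and tomographic data. Allowing the views to depend on the object corresponds to *verification* in geometric tomography [7].

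Several of our tools have earlier sources. Certificates built by interpolation with a localized kernel come from [3]. The maps exchanging the ends of parallel chords, and the associated irrational rotations, are used in [9] and [10]. Supporting-line arguments for projections of finite sets go back to [13]. The scale in Theorem 2 agrees with Logan's principle [12] that $n$ views resolve frequencies up to about $n$.

Sections II and III contain the proofs. Section IV gives consequences for approximate reconstruction.

## II. PROOF OF THEOREM 1

Let $\Omega=[-2,2]^2$. A *ridge sum* is a function $\sum_\ell P_\ell\circ\ell$ on $\Omega$, with *profiles* $P_\ell\in C^1(\mathbb R)$. Denote by $\mathcal R$ the space of ridge sums for the views (I.3). If $\eta\in\mathcal R$, then $\int\eta u$ is determined by the projections of $u$. We shall construct a vector field with divergence in $\mathcal R$ that equals the unit normal on $\Gamma$ and has length less than one elsewhere.

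We also use the space $\mathcal M$ spanned by the functions $y^ip(x)$ and $x^ip(y)$, where $0\le i<n$ and $p\in C^\infty(\mathbb R)$. If $P^{(i)}=p$, then

$$\delta^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij P(x+j\delta y)\longrightarrow y^ip(x)\quad\text{in } C^\infty(\Omega) \tag{II.1}$$

as $\delta\to0$, and likewise with $x$ and $y$ interchanged. Thus $\mathcal R$ approximates every element of $\mathcal M$. Claims 1–4 show that the approximation can be made exact on $\Gamma$. Claims 5 and 6 supply estimates that depend on $\Gamma$ only through $\Delta$.

We shall need Whitney's theorem [15]: an even function of class $C^{2k}$ in a variable $r$ is a $C^k$ function of $r^2$, for $1\le k\le\infty$.

Write $\ell_j=x+j\varepsilon y$. Consider a point of $\Gamma$ with vertical tangent, move the origin there, and write a short arc around it as $x=f(y)$. For small $\varepsilon$, the restriction of $\ell_j$ to this arc has a single, nondegenerate, critical point $y_j=O(\varepsilon)$. Near $y_j$, let $\iota_j$ be the smooth involution exchanging points with the same value of $\ell_j$.

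**Claim 1:** *Fix $A>0$ and an integer $1\le t<4K$. There is an $A'$ such that the following holds for almost every sufficiently small $\varepsilon$. For every $k$ there is a $k'$ such that, among the $C^{k'}$ functions supported in $|y|\le A\varepsilon$, those of the form*

$$h=\sum_{j=t-1}^{t+1}(v_j+v_j\circ\iota_j),\qquad v_j\in C^k,\quad \operatorname{supp}v_j\subset[-A'\varepsilon,A'\varepsilon], \tag{II.2}$$

*make up a subspace of finite codimension.*

We have
$$v-v\circ\iota_i\circ\iota_j=(v+v\circ\iota_i)-(v\circ\iota_i+v\circ\iota_i\circ\iota_j).$$
By telescoping, $v-v\circ g$ has the form (II.2) whenever $g$ is a composition of an even number of the three involutions, provided that the intermediate supports lie in $|y|\le A'\varepsilon$. All supports below are within $O(\varepsilon)$ of the origin, so this proviso can be met.

*First kind of ordinary point.* The arc is an affine image of $(\cos\omega,\sin\omega)$, $(\cosh\omega,\sinh\omega)$ or $(\omega,\omega^2)$. In each case the chord from $\omega$ to $\omega'$ is parallel to the tangent at $(\omega+\omega')/2$. In the coordinate $\omega$, therefore, $\iota_j$ is the reflection about $\phi(j\varepsilon)$, where $\phi$ is the local inverse of $\omega\mapsto-dx/dy$.

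The latter is a fractional linear function of $\tan\omega$, $\tanh\omega$ or $\omega$. It is affine only for a parabola with its vertex at the origin, which is excluded. Compositions of two reflections give the translations by
$$a=2\phi(t\varepsilon)-2\phi((t-1)\varepsilon),\qquad a'=2\phi((t+1)\varepsilon)-2\phi(t\varepsilon).$$
The ratio $a/a'$ is analytic in $\varepsilon$ and tends to 1. It is not constant, since $\phi$ is not affine and $(t+1)^i-2t^i+(t-1)^i>0$ for $i\ge2$. Hence it is Diophantine for almost every small $\varepsilon$.

Suppose that $\int h\,d\omega=0$. By Fourier series, the equation
$$V-V(\cdot+a)=\sum_{i\in\mathbb Z}h(\cdot+ia')$$
has an $a'$-periodic solution, with the loss of a fixed number of derivatives. Choose a smooth $\psi$, supported within $O(\varepsilon)$ of the origin, whose translates by $a'\mathbb Z$ sum to 1. Put $v=\psi V$ and $\tilde h=h-v+v(\cdot+a)$. The translates of $\tilde h$ sum to zero, so $\tilde v=\sum_{i\ge0}\tilde h(\cdot+ia')$ is supported in the convex hull of the support of $\tilde h$. Consequently,
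$$h=v-v(\cdot+a)+\tilde v-\tilde v(\cdot+a')$$
has the required form.

*Second kind of ordinary point.* Let $x=f_0(y)$ be the osculating conic, so that $f-f_0=\beta y^5+O(y^6)$ with $\beta\ne0$. Put $\alpha=f''(0)/2$ and $y=\varepsilon s$. The function
$$F(s)=\varepsilon^{-2}f_0(\varepsilon s)+b\,\varepsilon^{-5}(f-f_0)(\varepsilon s)$$
is smooth in $(s,\varepsilon,b)$ and equals $\alpha s^2+b\beta s^5$ at $\varepsilon=0$. For $b=\varepsilon^3$, the relation $s'=\iota_j(s)$ reads
$$\frac{F(s)-F(s')}{s-s'}=-j.$$
On bounded intervals this equation defines $\iota_j$ smoothly for all small $\varepsilon$ and $b$. Let $g=(\iota_{t+1}\circ\iota_t\circ\iota_{t-1})^2$. If $b=0$, the involutions are reflections in a common coordinate, and so $g$ is the identity.

We compute $\partial g/\partial b$ at $\varepsilon=b=0$. Let $a_i=-(t+i-2)/\alpha$ for $i=1,2,3$, extended with period 3. At $\varepsilon=0$, the successive images $s_1,\dots,s_6=g(s_0)$ of $s_0$ satisfy
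$$s_{i-1}+s_i+(b\beta/\alpha)H(s_{i-1},s_i)=a_i,$$
where
$$H(s,s')=\frac{s^5-s'^5}{s-s'}=\frac{5(s+s')^4+10(s+s')^2(s-s')^2+(s-s')^4}{16}.$$
The alternating sum of these equations is
$$s_6-s_0=-(b\beta/\alpha)\sum_{i=1}^6(-1)^iH(s_{i-1},s_i).$$

Let $p_i$ be the 3-periodic solution of $p_{i-1}+p_i=a_i$, and let $e_i=p_i-p_{i-1}=a_{i+1}-a_{i-1}\neq0$. At $b=0$ we have $s_i=p_i+(-1)^ir$, with $r=s_0-p_0$. Sums over one period satisfy
$$\sum e_i=0,\qquad \sum e_i^3=3e_1e_2e_3,\qquad \sum e_i(3a_i^2+e_i^2)=4\sum(p_i^3-p_{i-1}^3)=0.$$
Pairing the terms $i$ and $i+3$, we find
$$\sum_{i=1}^6(-1)^iH(s_{i-1},s_i)=r\sum_{i=1}^3(5a_i^2e_i+e_i^3)=-2re_1e_2e_3.$$
With $b=\varepsilon^3$ and $\gamma=2e_1e_2e_3\beta/\alpha\ne0$, it follows that

$$g(s)=s+\varepsilon^3\bigl(\gamma(s-p_0)+O(\varepsilon)\bigr) \tag{II.3}$$

in $C^1$ on bounded intervals. Replacing $g$ by its inverse if necessary, we take $\gamma>0$.

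Enlarge $A$ so that $A>|p_0|+2/|\alpha|$, and let $I=[-A,A]$. Let $G$ be the $\lfloor1/(\gamma\varepsilon^3)\rfloor$-th iterate of $g$. By (II.3), $g$ has a fixed point $p_0+O(\varepsilon)$, the iterates up to $G$ map $I$ into $[-7A,7A]$, and $G'\to\exp(1)$ uniformly on $I$.

The map $g_0=\iota_t\circ\iota_{t-1}$ tends in $C^1$ to a translation of length $1/|\alpha|$. Fix a smooth partition of unity $\chi_1,\dots,\chi_L$ on $[-7A,7A]$, with supports of length at most $1/|\alpha|$. Fix integers $n_i$ such that $g_0^{-n_i}$ maps the support of $\chi_i$ into $I$ for small $\varepsilon$. The operator
$$Tv=\sum_{i=1}^L\bigl(\chi_i\cdot(v\circ G^{-1})\bigr)\circ g_0^{n_i}$$
acts on the $C^k$ functions supported in $I$, and $v-Tv$ has the form (II.2). For small $\varepsilon$, the maps $G^{-1}\circ g_0^{n_i}$ have derivatives at most $1/2$ on the relevant supports. Hence
$$\|Tv\|_{C^k}\le L2^{-k}\|v\|_{C^k}+C_{k,\varepsilon}\|v\|_{C^{k-1}}.$$

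Take $k$ so large that $L2^{-k}<1$. Since $C^k(I)$ embeds compactly in $C^{k-1}(I)$, the operator $\mathrm{Id}-\tau T$ has closed range and finite-dimensional kernel for $0\le\tau\le1$. Its index is constant in $\tau$ [11, Chapter IV], and so equals zero. Thus $\mathrm{Id}-T$ has range of finite codimension for every large $k$. This proves Claim 1.

**Claim 2:** *Let $\mathcal T$ consist of the restrictions to $\Gamma$ of ridge sums in $\ell_0,\dots,\ell_{4K}$. For almost every sufficiently small $\varepsilon$, there is a $k$ such that $\mathcal T\cap C^k(\Gamma)$ has finite codimension in $C^k(\Gamma)$.*

Call $Y\subset\Gamma$ *negligible* if, for some $k\ge1$, the $C^k$ functions supported in $Y$ have finite-dimensional image in $C^1(\Gamma)/\mathcal T$. Let $S$ be the closed set of points without a negligible neighborhood. By a partition of unity, every compact set disjoint from $S$ is negligible. It suffices to show that $S$ is empty.

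We use the following rule. *If a level line of $\ell_j$ crosses $\Gamma$ transversally at $q$ and contains no point of $S\setminus\{q\}$, then $q\notin S$.* Indeed, a $C^k$ function supported close to $q$ equals $P\circ\ell_j$ on an arc around $q$, where $P$ is supported close to $\ell_j(q)$. The remaining part of $P\circ\ell_j$ on $\Gamma$ is supported in a fixed compact set disjoint from $S$.

Fix $A$ so that $|y_j|<A\varepsilon$ at every vertical tangency, for all $j\le4K$ and small $\varepsilon$. Consider only those $\varepsilon$ for which Claim 1 holds at all these points and for all $t$. Suppose that $S\ne\emptyset$ along a sequence of such $\varepsilon$ tending to zero.

Let $q_j$ maximize $\ell_j$ on $S$. Comparing the maxima shows that $y(q_j)$ is nondecreasing in $j$ and that $x(q_j)-x(q_0)=O(\varepsilon)$. Along a subsequence, the $4K+1$ points $q_j$ converge to points of $\Gamma$ on one vertical line. There are at most $K$ possible limits, so five consecutive points $q_{t-2},\dots,q_{t+2}$ have the same limit $p$.

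For $|j-t|\le1$ and any points $q\in S$ depending on $\varepsilon$,

$$\ell_j(q)=\ell_j(q_t)+o(\varepsilon)\quad\Longrightarrow\quad q\to p. \tag{II.4}$$

To see this, note that
$$\ell_{t\pm2}(q)\le\ell_{t\pm2}(q_{t\pm2})\le\ell_t(q_t)\pm2\varepsilon y(q_{t\pm2})=\ell_{t\pm2}(q_t)+o(\varepsilon).$$
Subtracting the hypothesis gives $(t\pm2-j)(y(q)-y(q_t))\le o(1)$ for both signs. So $y(q)\to y(p)$, and the hypothesis also gives $x(q)\to x(p)$.

Let $U$ be a fixed short open arc around $p$. If the tangent at $p$ is not vertical, then $\ell_t$ has nonvanishing derivative on $U$. By (II.4), the rule applies to its level line through $q_t$, contradicting $q_t\in S$.

Suppose that the tangent is vertical, and move the origin to $p$. If $y(q_t)\ge A\varepsilon$, the level line of $\ell_{t+1}$ through $q_t$ is transversal there. Its other intersection $q$ with $U$, if there is one, has $y(q)<y_{t+1}<y(q_t)$. Therefore
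$$\ell_t(q)=\ell_t(q_t)+\varepsilon\bigl(y(q_t)-y(q)\bigr)>\ell_t(q_t),$$
and $q\notin S$. The rule and (II.4) again give a contradiction. If $y(q_t)\le-A\varepsilon$, we argue in the same way with $\ell_{t-1}$.

There remains the case $|y(q_t)|<A\varepsilon$. By the Morse lemma and Whitney's theorem, each term of (II.2) equals $P_j\circ\ell_j$ on $U$. The profile $P_j$ has any prescribed finite smoothness if $k$ is large enough, and it can be taken to be supported within $O(\varepsilon^2)$ of $\ell_j(q_t)$. By (II.4), the parts of $\Gamma\setminus U$ in these three closed strips form a compact set $Y$ disjoint from $S$. The set $Y$ does not depend on $k$.

Thus all sufficiently smooth functions on $U$ supported in $|y|\le A\varepsilon$, subject to finitely many linear conditions, are congruent modulo $\mathcal T$ to sufficiently smooth functions supported in $Y$. This makes a neighborhood of $q_t$ negligible, which is the final contradiction. Claim 2 follows.

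From now on, $\varepsilon$ is fixed as in Claim 2. We write $C$ for absolute constants and $C_\Gamma$ for constants that may depend on $\Gamma$ and the coordinates.

**Claim 3:** *Every $h\in C^\infty(\Gamma)$ is the restriction of some $\eta\in\mathcal M$ with $\|\eta\|_{C^1(\Omega)}\le C_\Gamma\|h\|_{C^3(\Gamma)}$.*

By a partition of unity in $x$, it is enough to work near one line $x=x_0$. Let $p_a$ be the points, at most $K$ in number, at which it meets $\Gamma$. Set $m_a=1$ at a transversal intersection and $m_a=2$ at a tangency.

On the arc through $p_a$, a smooth function is the restriction of a polynomial in $y$ of degree less than $m_a$, with smooth coefficients in $x$. This is clear if $m_a=1$. If $m_a=2$, choose a parameter $r$ with $x-x_0=\pm r^2$. Whitney's theorem gives
$$h=h_0(r^2)+rh_1(r^2),\qquad y=b_0(r^2)+rb_1(r^2),\qquad b_1(0)\ne0,$$
and we eliminate $r$. Taylor's formula bounds the $C^1$ norms of $h_0$ and $h_1$ by the $C^3$ norm of $h$. The coefficients extend smoothly across $x_0$ with comparable $C^1$ norms.

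Applying this to $(y-y(p_a))^{m_a}$ gives a monic polynomial $\Pi_a$ in $y$ of degree $m_a$ that vanishes on the arc and equals $(y-y(p_a))^{m_a}$ when $x=x_0$. Let $r_a$ be the polynomial representing $h/\prod_{b\ne a}\Pi_b$ on the arc through $p_a$. Then $\eta=\sum_ar_a\prod_{b\ne a}\Pi_b$ has degree less than $2K$ in $y$ and has the required properties.

**Claim 4:** *For each $\eta\in\mathcal M$ and all small $\delta$, there is an $\eta_\delta\in\mathcal R$ equal to $\eta$ on $\Gamma$, such that $\eta_\delta\to\eta$ in $C^1(\Omega)$ as $\delta\to0$.*

Take $k$ from Claim 2. Let $\mathcal B$ be the space of tuples of profiles for $\ell_0,\dots,\ell_{4K}$, bounded in $C^1$, whose ridge sum restricts to an element of $C^k(\Gamma)$. With the graph norm, $\mathcal B$ is a Banach space. Restriction is a bounded operator $\mathcal B\to C^k(\Gamma)$ whose range has finite codimension, and is therefore closed. Since smooth functions are dense, Claim 3 provides $v_1,\dots,v_r\in\mathcal M$ whose restrictions span a complement.

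Let $v_i^\delta\in\mathcal R$ be their approximations from (II.1). Consider the operator $\mathcal B\times\mathbb R^r\to C^k(\Gamma)$ that adds a linear combination of the $v_i^\delta$ to the ridge sum and then restricts to $\Gamma$. As $\delta\to0$, it converges in norm to a surjection. For small $\delta$ it is thus surjective, with a bound on preimages that is independent of $\delta$.

Now approximate $\eta$ by (II.1). The error on $\Gamma$ tends to zero in $C^k$, so it can be removed by an element of $\mathcal R$ that tends to zero in $C^1(\Omega)$. This proves Claim 4.

We turn to the uniform estimates. Let $\rho=\lambda\Delta$, where $\lambda\le1/4$ is a small absolute constant to be chosen, and put $C_0=10/\lambda^2$. The constants $C$ below do not depend on $\lambda$.

Fix a continuous unit normal $\nu=(\nu_1,\nu_2)$ on $\Gamma$. For a $C^1$ vector field $\xi$ on $\Omega$ with $C^1$ divergence, and for a pair $h=(h_1,h_2)$ of functions on $\Gamma$, define
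$$\|\xi\|=\|\xi\|_\infty+\rho\|D\xi\|_\infty+\rho^2\|\nabla\operatorname{div}\xi\|_\infty,\qquad \|h\|=\|h\|_\infty+\rho\|h'\|_\infty,$$
where the prime denotes the arclength derivative. Let
$$\Lambda\xi=(\xi\cdot\nu,\ \rho\operatorname{div}\xi)|_\Gamma.$$
The curvature is bounded by $1/\Delta$, so $\|\Lambda\xi\|\le C\|\xi\|$. Also, any $\eta\in C^1(\Omega)$ is the divergence of the field

$$\Bigl(\int_0^x\eta(x',y)\,dx',\ 0\Bigr), \tag{II.5}$$

whose norm is at most $C\|\eta\|_{C^1(\Omega)}$.

**Claim 5:** *If $\lambda$ is small enough, then for every smooth pair $h$ and every $\tau>0$ there is a smooth field $\xi$ with $\operatorname{div}\xi\in\mathcal M$ and $\|\xi\|\le C\|h\|+\tau$, such that on $\Gamma$*
$$|\xi\cdot\nu-h_1|\le\tau,\qquad\rho\operatorname{div}\xi=h_2.$$

For $0<\sigma\le1$, let $N$ be the least odd integer with $N\ge1/\sigma$. The Jackson kernel
$$J_\sigma(y)=\left(\frac{\sin(N\arcsin(y/8))}{Ny/8}\right)^4$$
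is an even nonnegative polynomial of degree at most $4/\sigma+4$, and $J_\sigma(0)=1$. Moreover,

$$|J_\sigma^{(i)}(y)|\le C\sigma^{-i}(1+|y|/\sigma)^{-4},\qquad |y|\le4,\quad i\le2. \tag{II.6}$$

Choose a partition of unity $\psi_1+\psi_2=1$ on $\Gamma$, where $\psi_i$ is a fixed smooth function of $\nu$ supported in $|\nu_i|\ge0.6$. Let $B_2h$ be the vertical field whose second component is
$$\sum_{p\in\Gamma,\ x(p)=x}\psi_2(p)\left(\frac{h_1(p)}{\nu_2(p)}+h_2(p)\frac{y-y(p)}{\rho}\right)J_\rho(y-y(p)).$$
Define the horizontal field $B_1h$ by interchanging the coordinates, and let $B=B_1+B_2$. The field $Bh$ is smooth, and its divergence lies in $\mathcal M$.

The nearest-point assumption on $\Gamma$ implies, by [6, Theorem 4.18], that
$$|\nu(p)\cdot(q-p)|\le\frac{|q-p|^2}{2\Delta},\qquad p,q\in\Gamma.$$
So a point $p$ contributing to the sum is at least $\Delta$ away from every other point of $\Gamma$ on its vertical line. Near $p$, the derivative of arclength with respect to $x$ is at most 2 in absolute value. Since $B_2h$ is vertical, its norm involves at most one derivative in $x$. By (II.6), the term belonging to $p$ contributes at most $C\|h\|(1+|y-y(p)|/\rho)^{-3}$ at the point $(x,y)$. Summing, and treating $B_1$ likewise, gives $\|Bh\|\le C\|h\|$.

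At $q\in\Gamma$, the terms with $p=q$ contribute exactly $h(q)$ to $\Lambda Bh$. Write $\Lambda B=\mathrm{Id}+T$. Locally, in arclength,
$$Th=\sum_iA_i\,(h\circ\phi_i),$$
with smooth matrices $A_i$ and smooth maps $\phi_i$ satisfying
$$|\phi_i'|\le2,\qquad\sum_i(|A_i|+\rho|A_i'|)\le C\sum_{j\ge1}(j\Delta/\rho)^{-3}\le C\lambda^3.$$
For small $\lambda$ this gives $\|Th\|\le\|h\|/2$. Differentiating three times, and then interpolating the lower derivatives, also gives
$$\|(Th)'''\|_\infty\le C\lambda^3\|h'''\|_\infty+C_\Gamma\|h\|_{C^2}\le\tfrac12\|h'''\|_\infty+C_\Gamma\|h\|_\infty.$$
Together these bounds imply that $T^jh\to0$ in $C^3(\Gamma)$.

The field $B\sum_{i<j}(-T)^ih$ has norm at most $C\|h\|$, and its image under $\Lambda$ is $h-(-T)^jh$. We remove the error in the second component by Claim 3 and (II.5). This correction tends to zero as $j\to\infty$, which proves Claim 5.

Let $d$ denote the distance to $\Gamma$.

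**Claim 6:** *Suppose that $\xi$ and $\operatorname{div}\xi$ are $C^1$, that $\operatorname{div}\xi=0$ on $\Gamma$, and that $\xi$ has zero flux through each $\Gamma_a$. Then there is a $C^1$ field $w$ with $\operatorname{div}w=\operatorname{div}\xi$ and*

$$|w|\le C\Bigl(\|\xi\|+\rho^{-1}\int_\Gamma|\xi\cdot\nu|\Bigr)\min\{1,d^2/\rho^2\}. \tag{II.7}$$

In the region $d<2\rho$, use the coordinates $p+r\nu(p)$, $p\in\Gamma$. The area factor $a(p,r)$ lies between $1/2$ and $3/2$. The field
$$w_1=\frac{\nu(p)}{a(p,r)}\int_0^r(a\operatorname{div}\xi)(p,r')\,dr'$$
has the same divergence as $\xi$, and $|w_1|\le C\|\xi\|d^2/\rho^2$.

By the flux condition, $\xi-w_1=\nabla^\perp\Psi$ in this region, for a single-valued $C^2$ function $\Psi$. If we make $\Psi$ vanish at one point of each curve, then $|\Psi|\le\int_\Gamma|\xi\cdot\nu|+C\rho\|\xi\|$. Take a smooth $\psi$ supported in $(-2,2)$ and equal to 1 on $[-1,1]$. The field $w=\xi-\nabla^\perp(\psi(r/\rho)\Psi)$ equals $w_1$ where $d\le\rho$ and satisfies (II.7).

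*Completion of the proof.* Given the phantom (I.2), let $\nu$ point into $E_a$ on $\Gamma_a$ if $c_a\ge0$, and out of $E_a$ otherwise. There are finitely many such choices, so it is enough to find $\delta_0$ for each of them.

Fix a smooth $\chi$ supported in $(-1,1)$, with $\chi(0)=1$ and $0\le\chi(s)\le1-s^2$ on that interval. With $r$ the signed distance used above, put $z_0=\chi(r/\rho)\nabla r$. Then

$$z_0=\nu\ \text{ on }\Gamma,\qquad|z_0|\le1-\min\{1,d^2/\rho^2\}. \tag{II.8}$$

The feature size assumption gives $|D^2r|\le C/\Delta$ and $|D^3r|\le C/\Delta^2$ where $d<\rho$. Hence $|D^iz_0|\le C\rho^{-i}$ for $i\le2$, and
$$D^2z_0=\rho^{-2}\chi''(r/\rho)(\nabla r)^{\otimes3}+O(\lambda\rho^{-2}).$$
The first term on the right has Lipschitz constant at most $C\rho^{-3}$.

Convolve $z_0$ in $y$ with the probability density proportional to $J_{\lambda\rho}$ on $[-4,4]$, and call the result $z_1$. On $\Omega$ it is a polynomial in $y$ of degree less than $n$. The density has first absolute moment at most $C\lambda\rho$, so $\|z_1-z_0\|\le C\lambda$.

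Apply Claim 5 to $\Lambda(z_0-z_1)$ and add the resulting field to $z_1$. Apply Claim 5 also to each pair $(1_{\Gamma_a},0)$. By Claim 4 and (II.5), for all small $\delta$ we can modify these finitely many fields so that their divergences lie in $\mathcal R$. We obtain fields $\zeta,\xi_1,\dots,\xi_m$ with
$$\|\zeta-z_0\|\le C\lambda+2\tau,\qquad\|\xi_a\|\le C+2\tau,$$
such that on $\Gamma$
$$\operatorname{div}(\zeta-z_0)=\operatorname{div}\xi_a=0,\qquad|(\zeta-z_0)\cdot\nu|\le2\tau,\qquad|\xi_a\cdot\nu-1_{\Gamma_a}|\le2\tau.$$

For small $\tau$, the matrix of the fluxes of the $\xi_a$ through the $\Gamma_b$ is close to a fixed invertible diagonal matrix. By subtracting from $\zeta$ a combination of the $\xi_a$, with coefficients bounded by $C_\Gamma\tau$, we make all fluxes of $\zeta-z_0$ vanish. Claim 6 then gives a field $w$ with the same divergence as $\zeta-z_0$ and
$$|w|\le(C\lambda+C_\Gamma\tau/\rho)\min\{1,d^2/\rho^2\}.$$
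Choose first the absolute constant $\lambda$, and then $\tau$, so that the factor in parentheses is at most $1/2$.

The field $z=z_0+w$ has divergence in $\mathcal R$, equals $\nu$ on $\Gamma$, and satisfies $|z|\le1-\frac12\min\{1,d^2/\rho^2\}$. Since $\int z\cdot dDu_0=TV(u_0)$, integration by parts yields, for every image $u$,

$$\frac12\int\min\{1,d^2/\rho^2\}\,d|Du|\le TV(u)-TV(u_0)+\int(u-u_0)\operatorname{div}z. \tag{II.9}$$

If $u$ has the same projections as $u_0$, the last integral vanishes, and so $TV(u)\ge TV(u_0)$. If equality holds, then $Du$ is concentrated on $\Gamma$, and $u$ is itself of the form (I.2). The equations $\int(u-u_0)\operatorname{div}\xi_a=0$ and the invertibility of the flux matrix now force $u=u_0$. □

## III. PROOF OF THEOREM 2

The phantom is a star of thin bars. Each bar is a rectangle of length $0.2$ and width $w=C_1\Delta$, completed to a smooth convex region by two caps. The caps are copies of a fixed shape, scaled by $w$. Place $\lfloor1/w\rfloor$ such bars along equally spaced rays from the origin, with their centers at distance $1/2$ from it, and let $u_0$ be the indicator function of their union. For a large absolute constant $C_1$ and all small $\Delta$, the edge set has feature size at least $\Delta$.

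Let $\Theta$ consist of $n\le c/\Delta$ views. We may assume $n\ge3$, since adding views only restricts the competitors in (I.1). Let $v_1,\dots,v_n$ be unit vectors along the lines of these views, and put
$$Q(\zeta)=\prod_{j=1}^n v_j\cdot\zeta,\qquad M=\max_{|\zeta|=1}|Q(\zeta)|.$$
By Bernstein's inequality, $|Q|\ge M/2$ on an arc of the unit circle of length $1/n$. If $c$ is small, this arc contains the normal to one of the bars. Choose coordinates in which the rectangle of that bar is $|x|\le w/2$, $|y|\le0.1$. Then $|Q(1,0)|\ge M/2$.

Let $q(\tau)=Q(1,\tau)/Q(1,0)$. By the inequalities of Bernstein and the identity of Euler, a partial derivative multiplies the maximum on the unit circle of a homogeneous polynomial of degree at most $n$ by at most $2n$. Therefore

$$|q^{(i)}(\tau)|\le2(2n)^i(1+\tau^2)^{n/2},\qquad i\le2. \tag{III.1}$$

In this section, $\xi$ and $\eta$ denote the frequency variables dual to $x$ and $y$. Fix a smooth even probability density $\chi_0$ supported in $[-0.05,0.05]$. Let $\chi$ be its convolution with $n$ uniform densities on $[-1/(20n),1/(20n)]$. Then $\chi$ is a probability density supported in $[-0.1,0.1]$, and $\|\chi'\|_1\le C$. Since $|\sin 2s|/|2s|\le(1+s^2)^{-1/2}$,

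$$|\hat\chi(\eta)|\le|\hat\chi_0(\eta)|\bigl(1+\eta^2/(40n)^2\bigr)^{-n/2}. \tag{III.2}$$

**Claim 7:** *The measure with density $\chi(y)$ on the line $x=0$ has the same projections, for the views in $\Theta$, as a function $e$ supported in $|x|\le0.04$, $|y|\le0.1$ with $TV(e)\le Cn$.*

Let $\Psi(s)=(\sin^2s/s)^{2n}$ and $Z=\int_0^\infty\Psi(s)\,ds/s$. Let $U$ be a random variable with density $\Psi(s)/(Zs)$ on $(0,\infty)$, and put $X=100nU$. Since $\sin^2s/s\ge0.4$ on $[1,2]$, we have $Z\ge0.4^{2n}\log2$. Using $\Psi(s)\le s^{2n}$ for $s<0.4$ and $\Psi(s)\le s^{-2n}$ for $s>3$, we obtain

$$\mathbb E\bigl[(1+U)\max\{1,0.4/U\}^{n+2}\bigr]\le C. \tag{III.3}$$

Fix a smooth even $\varphi$, supported in $[-1,1]$ and equal to 1 near 0. Define
$$W(\xi)=\mathbb E\,\varphi(X/\xi)=\frac1Z\int_0^1\Psi\Bigl(\frac{s\xi}{100n}\Bigr)\varphi(s)\frac{ds}s.$$
The second expression is entire, has exponential type at most $0.04$, and vanishes to order at least $2n$ at the origin. The first shows that $W$ is bounded on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, $W(\xi)/\xi^n$ is the Fourier transform of a distribution supported in $[-0.04,0.04]$.

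Define $e$ by
$$\hat e(\xi,\eta)=\hat\chi(\eta)\bigl(1-W(\xi)q(\eta/\xi)\bigr).$$
Then $e$ is real and has the stated support. It differs from the given measure by $\prod_j(v_j\cdot\nabla)$ applied to a compactly supported distribution, so the two have the same projections.

To estimate $TV(e)$, fix $\eta$ and $X$, and put $\mu(\tau)=1-\varphi(\tau)q(\eta\tau/X)$. Then
$$\hat e(\xi,\eta)=\hat\chi(\eta)\,\mathbb E\,\mu(X/\xi).$$
By (III.1),

$$\|\mu\|_{C^2}\le C(1+|\eta|)^2\max\{1,0.4/U\}^{n+2}\bigl(1+\eta^2/(40n)^2\bigr)^{n/2}. \tag{III.4}$$

We have $\mu(0)=0$, and $\mu=1$ outside $[-1,1]$. By Taylor's formula, the functions $s\mapsto\mu(1/s)$ and $s\mapsto s\mu(1/s)-\mu'(0)$ have $H^1(\mathbb R)$ norms at most $C\|\mu\|_{C^2}$. The $H^1$ norm controls the $L^1$ norm of the inverse Fourier transform. Consequently, $\mu(X/\xi)$ is the transform of a function of $L^1$ norm at most $C\|\mu\|_{C^2}$, and $\xi\mu(X/\xi)$ is the transform of a measure of mass at most $CX\|\mu\|_{C^2}$.

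We now invert the transform in $\eta$ and integrate over $|y|\le0.1$. By (III.2)–(III.4), $e$ is integrable and
$$TV(e)\le C\int|\hat\chi(\eta)|\,\mathbb E\bigl[(X+|\eta|)\|\mu\|_{C^2}\bigr]\,d\eta\le Cn\int|\hat\chi_0(\eta)|(1+|\eta|)^3\,d\eta\le Cn.$$
This proves Claim 7.

Finally, let $a=1/\|\chi\|_\infty$ and
$$u(x,y)=u_0(x,y)-a\,1_{\{|x|<w/2\}}\,\chi(y)+a\int_{-w/2}^{w/2}e(x-s,y)\,ds.$$
This is an image, and by Claim 7 it has the same projections as $u_0$. The second term lowers the total jump along the two sides of the bar by $2a$ and creates variation $aw\|\chi'\|_1$ inside it. The third term has total variation at most $Canw$. Hence
$$TV(u)\le TV(u_0)-a(2-Cnw).$$
Since $nw\le cC_1$, the right-hand side is less than $TV(u_0)$ when $c$ is small. □

## IV. CONSEQUENCES FOR APPROXIMATE RECONSTRUCTION

An iterative method such as that of [2] is stopped when a residual is small. In our setting a natural residual is
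$$\operatorname{Res}(u)=\sum_{\ell\in\Theta}\|R_\ell(u-u_0)\|_{L^1(\mathbb R)}.$$
Take $\Theta$ from Theorem 1, and suppose that images $u^k$ satisfy

$$\operatorname{Res}(u^k)\to0,\qquad\limsup_{k\to\infty}TV(u^k)\le TV(u_0). \tag{IV.1}$$

Then $u^k\to u_0$ in $L^1$. Indeed, the sequence is relatively compact in $L^1$, and by lower semicontinuity every cluster point solves (I.1). The $u^k$ may be computed on finer and finer grids without adding any views. Theorem 1 does not assert that a particular perturbed projection method achieves the second condition in (IV.1). The last term of (II.9) is bounded by a multiple of $\operatorname{Res}(u)$, but that multiple depends on $\Gamma$, $\varepsilon$ and $\delta$.

The scale $1/\Delta$ also gives a weaker conclusion for *arbitrary* views. Any $n$ distinct views represent all polynomials of degree less than $n$ as ridge sums, by the Vandermonde determinant. Since $|D^2z_0|\le C\Delta^{-2}$, Jackson's theorem provides a polynomial field of that degree within $C(n\Delta)^{-2}$ of $z_0$. Suppose that $u$ has the same $n$ projections as $u_0$ and that $TV(u)\le TV(u_0)$. Testing $D(u-u_0)$ against this field and using (II.8) gives

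$$\int\min\{1,d^2/\Delta^2\}\,d|Du|\le\frac{C}{(n\Delta)^2}\,TV(u_0). \tag{IV.2}$$

Thus, once $n$ is a large multiple of $1/\Delta$, the variation of any minimizer away from the true edges is a small fraction of $TV(u_0)$, wherever the views are placed. The bunches (I.3) are used to make the recovery exact.

## V. SUMMARY

A piecewise constant image with disjoint smooth edges of feature size at least $\Delta$ is the unique total variation minimizer for $O(1/\Delta+K)$ suitably chosen views. For convex edges this is $O(1/\Delta)$, and a star of thin bars shows that no choice of views can improve the order in the worst case. We have not settled whether the term $K$ is needed for nonconvex edges, or whether the same count gives exact recovery with well-separated views.
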